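\documentclass[10pt,journal,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\renewcommand{\vec}[1]{\boldsymbol{#1}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\st}{\mathop{\mathrm{s.t.}}}

\begin{document}

\title{An elementary proof of the submodular relaxation bound for Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Submodular relaxation (SMR) bounds the energy of a discrete Markov random field (MRF) from below by dualizing the requirement that every node takes one label. Osokin and Vetrov proved that, for pattern-based potentials of any order, the best such bound is the value of an explicit linear program. We give a short proof of their theorem that uses only convex combinations of two points. One inequality comes from squaring the coordinates of a minimizer. The other comes from choosing the multipliers one at a time, each between two lists of numbers. No theorem about submodularity, network flows or convex duality is invoked. The argument also covers global linear constraints.
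\end{abstract}

\section{Introduction}
Many labeling tasks in computer vision and machine learning are posed as minimization of an MRF energy. Since exact minimization is NP-hard, one often computes a lower bound and uses it to judge the labelings found. The SMR method of Osokin and Vetrov~\cite{OV} produces such bounds with graph cuts, using a single Lagrange multiplier per node.

The main theoretical result on SMR~\cite[Th.~5]{OV} identifies its best bound with the value of a linear program (LP). The original proof passes to a second, larger LP, shows by a case analysis that the two are equivalent, and recognizes in the larger one the standard relaxation of a binary pairwise energy. It then applies two external theorems: tightness of that relaxation for submodular energies~\cite{KW} and strong duality for convex programs.

In this paper we work with the first LP throughout and use neither theorem. Apart from the one-label constraints, this LP only confines its coordinates to $[0,1]$ and compares them with each other. Such comparisons survive two operations: applying an increasing map to all coordinates, and moving along a segment between two points. Each operation yields one of the two required inequalities in a few lines. The only fact we take for granted is that a continuous function attains its minimum on a non-empty compact set.

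Sec.~\ref{sec:related} discusses earlier proofs and the origin of our tools. Sec.~\ref{sec:notation} and~\ref{sec:smr} fix the notation and recall SMR. Sec.~\ref{sec:theory} contains the proof of the main result (theorem~\ref{th:main}) and its consequences, and sec.~\ref{sec:conclusion} sums up.

\section{Related works}\label{sec:related}
Two groups of works are relevant: those that express Lagrangian bounds as LPs, and those behind our two lemmas.

\paragraph{Lagrangian bounds as LPs.}
Osokin, Vetrov and Kolmogorov~\cite{OVK} settled the pairwise associative case by combining exactness of the min-cut LP with two applications of LP duality. All four theorems below are stated in~\cite{OV}; our contribution concerns the proofs.

A shorter derivation than that of~\cite{OV} can be assembled from general results, and it is the closest to ours. By a theorem of Geoffrion~\cite{Geoffrion}, a Lagrangian bound equals the LP bound if the constraints that are not dualized define an integral polytope; see Johnson et al.~\cite{JMW} for this kind of argument in graphical models. For SMR the polytope is that of the selection problem of Rhys~\cite{Rhys} and Balinski~\cite{Balinski}, an order polytope~\cite{Stanley}. Its integrality follows from the threshold rounding that underlies the Lov\'asz extension~\cite{Lovasz},~\cite{BTV}. Chekuri and Ene~\cite{CE} and Pansari et al.~\cite{PRK} study relaxations of labeling problems from this viewpoint.

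Threshold rounding is about as brief as our lemma~\ref{lem:square}. The costly part of that derivation is Geoffrion's theorem, which is usually reached through Farkas' lemma, LP duality and an auxiliary LP over distributions on binary states. We replace this whole chain by the one-variable lemma~\ref{lem:segment}.

\paragraph{Elementary tools.}
Both of our devices are classical. The identity $2u=u^2+(2u-u^2)$ is familiar from operator algebras, where it gives a standard proof of Kadison's result~\cite{Kadison} that extreme positive contractions are projections. Lemma~\ref{lem:segment} is one step of Fourier--Motzkin elimination, a known route to theorems of the alternative~\cite{Kuhn} and to the minimax theorem~\cite{Voorneveld}. We apply it directly to the multipliers. Every inequality it generates is then indexed by a point in the space of the LP, so there are no combination weights to record and no dual program to interpret.

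\section{Notation and preliminaries}\label{sec:notation}
\paragraph{Notation.}
We follow the notation of~\cite{OV}. The nodes are $\mathcal V=\{1,\dots,n\}$, the labels form a finite non-empty set $\mathcal P$, and $\mathcal C$ is a family of non-empty subsets of $\mathcal V$, called hyperedges. A labeling is encoded by indicators $y_{ip}\in\{0,1\}$, $i\in\mathcal V$, $p\in\mathcal P$, that obey the \emph{consistency constraints}
\begin{equation}\label{eq:cons}
g_i:=\sum_{p\in\mathcal P}y_{ip}-1=0,\qquad i\in\mathcal V.
\end{equation}
We treat $g_i$ as an affine function of any vector that has the $y_{ip}$ among its coordinates.

\paragraph{Pattern-based potentials.}
Each hyperedge $C$ carries a set of patterns $\mathcal D_C\subseteq\mathcal P^C$. Its potential equals $\hat\theta_{C,\vec d}\le0$ on a pattern $\vec d\in\mathcal D_C$ and vanishes on all other labelings of $C$~\cite{KP},~\cite{Rother}. The energy is
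\begin{equation}\label{eq:energy}
\sum_{i,p}\theta_{ip}y_{ip}+\sum_{C,\vec d}\hat\theta_{C,\vec d}\prod_{\ell\in C}y_{\ell d_\ell}.
\end{equation}
Here and below $(i,p)$ ranges over $\mathcal V\times\mathcal P$, and $(C,\vec d)$ over the pairs with $C\in\mathcal C$ and $\vec d\in\mathcal D_C$. The unary coefficients $\theta_{ip}$ are arbitrary reals; setting them to zero gives exactly the formulation of~\cite[Th.~5]{OV}. The sizes of $C$ and $\mathcal D_C$ are unrestricted.

\section{Submodular relaxation}\label{sec:smr}
SMR makes~\eqref{eq:energy} quadratic with one switching variable $z_{C,\vec d}$ per pattern and attaches a multiplier to each constraint~\eqref{eq:cons}:
\begin{multline}\label{eq:lagr}
L(\vec y,\vec z,\vec\lambda)=\sum_{i,p}\theta_{ip}y_{ip}+\sum_i\lambda_i g_i(\vec y)\\
-\sum_{C,\vec d}\hat\theta_{C,\vec d}\,z_{C,\vec d}\Bigl(|C|-1-\sum_{\ell\in C}y_{\ell d_\ell}\Bigr).
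\end{multline}
The \emph{dual function} is
\begin{equation}\label{eq:dual}
D(\vec\lambda)=\min_{\vec y,\vec z\text{ binary}}L(\vec y,\vec z,\vec\lambda),\qquad\vec\lambda\in\mathbb R^n.
\end{equation}
The Lagrangian is submodular in $(\vec y,\vec z)$, which gives the method its name and makes $D$ computable by a graph cut.

\section{Theoretical analysis}\label{sec:theory}

\subsection{Pairwise associative MRFs}
An energy is pairwise associative if every hyperedge has two nodes and every pattern gives them equal labels. Its \emph{standard LP relaxation} minimizes the sum of the expected potentials over probability distributions on the nodes and edges, where each edge distribution has the distributions of its two nodes as marginals.

\begin{theorem}[{\cite{OVK}, \cite[Th.~4]{OV}}]\label{th:pair}
For a pairwise associative energy, $\max_{\vec\lambda}D(\vec\lambda)$ is the value of the standard LP relaxation.
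\end{theorem}

We obtain this below as a special case of the high-order results.

\subsection{High-order MRFs}
Let the vector $\vec u$ consist of the variables $y_{ip}$ and one variable $y_{C,\vec d}$ per pattern.

\begin{theorem}[{\cite[Th.~5]{OV}}]\label{th:main}
For every energy~\eqref{eq:energy} the dual function~\eqref{eq:dual} attains its maximum, and this maximum is the value $v$ of the LP
\begin{align}
\min_{\vec u}\;&F(\vec u)=\sum_{i,p}\theta_{ip}y_{ip}+\sum_{C,\vec d}\hat\theta_{C,\vec d}\,y_{C,\vec d}\label{eq:lp0}\\
\st\;&y_{ip},\,y_{C,\vec d}\in[0,1],\quad\forall (i,p),\ \forall(C,\vec d),\label{eq:lp1}\\
&y_{C,\vec d}\le y_{\ell d_\ell},\quad\forall(C,\vec d),\ \forall\ell\in C,\label{eq:lp2}\\
&g_i(\vec u)=0,\quad\forall i\in\mathcal V.\label{eq:lp3}
\end{align}
\end{theorem}

\begin{proof}
Let $\mathcal Y$ be the compact convex set given by~\eqref{eq:lp1} and~\eqref{eq:lp2}, and let $\mathcal B$ be the set of its binary points. Any labeling with all $y_{C,\vec d}=0$ is feasible, so the LP has an optimal point. We need one lemma for each inequality.

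\begin{lemma}\label{lem:square}
Every affine function attains its minimum over $\mathcal Y$ at a point of $\mathcal B$.
\end{lemma}
\begin{proof}
Among the minimizers choose $\vec u$ with the least sum of coordinates. The maps $t\mapsto t^2$ and $t\mapsto2t-t^2$ are increasing maps of $[0,1]$ to itself, so applying them to every coordinate of $\vec u$ gives two points of $\mathcal Y$. Their midpoint is $\vec u$, hence both are minimizers. If $\vec u$ were not binary, the first would have a smaller sum of coordinates.
\end{proof}

For a finite set $S$ and an affine function $g$, let $S[g]$ be the finite set consisting of the zeros of $g$ in $S$ and of the points
\begin{equation}\label{eq:cross}
\frac{g(\vec a)\,\vec b-g(\vec b)\,\vec a}{g(\vec a)-g(\vec b)},\qquad \vec a,\vec b\in S,\quad g(\vec a)>0>g(\vec b).
\end{equation}
Point~\eqref{eq:cross} is the zero of $g$ on the segment from $\vec a$ to $\vec b$.

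\begin{lemma}\label{lem:segment}
If an affine function $h$ is nonnegative on $S[g]$, then $h+\lambda g$ is nonnegative on $S$ for some $\lambda\in\mathbb R$.
\end{lemma}
\begin{proof}
At the zeros of $g$ in $S$ any $\lambda$ will do. The points $\vec a\in S$ with $g(\vec a)>0$ and $\vec b\in S$ with $g(\vec b)<0$ require, respectively,
\begin{equation}\label{eq:bounds}
\lambda\ge-h(\vec a)/g(\vec a),\qquad\lambda\le-h(\vec b)/g(\vec b).
\end{equation}
Nonnegativity of $h$ at~\eqref{eq:cross} says that $g(\vec b)h(\vec a)\le g(\vec a)h(\vec b)$. Dividing by $-g(\vec a)g(\vec b)>0$, we see that no lower bound in~\eqref{eq:bounds} exceeds an upper bound. Both lists are finite (possibly empty), so some $\lambda$ meets all the bounds.
\end{proof}

We first rewrite $D$ in the variables of the LP. Fix binary values $y_{ip}$. The bracket in~\eqref{eq:lagr} is $-1$ if all $y_{\ell d_\ell}$ equal $1$, and is nonnegative otherwise. So the minimum of the corresponding term over $z_{C,\vec d}$ is $\hat\theta_{C,\vec d}\prod_{\ell\in C}y_{\ell d_\ell}$. This is also the minimum of $\hat\theta_{C,\vec d}\,y_{C,\vec d}$ over binary $y_{C,\vec d}$ subject to~\eqref{eq:lp2}. Therefore
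\begin{equation}\label{eq:linear}
D(\vec\lambda)=\min_{\vec u\in\mathcal B}\Bigl(F(\vec u)+\sum_i\lambda_ig_i(\vec u)\Bigr).
\end{equation}

\emph{Every $\vec\lambda$ has $D(\vec\lambda)\le v$.}
By lemma~\ref{lem:square} the minimum in~\eqref{eq:linear} may be taken over $\mathcal Y$. At an optimal point of the LP the minimized expression equals $v$.

\emph{Some $\vec\lambda$ has $D(\vec\lambda)\ge v$.}
Put $S_0=\mathcal B$ and $S_i=S_{i-1}[g_i]$ for $i=1,\dots,n$. Points of $S_i$ are zeros of $g_i$ and convex combinations of points of $S_{i-1}$. By induction they lie in $\mathcal Y$ and satisfy $g_1=\dots=g_i=0$. Thus every point of $S_n$ is feasible for the LP, and $F-v\ge0$ on $S_n$. Applying lemma~\ref{lem:segment} for $i=n,\dots,1$ in turn gives numbers $\lambda_i$ such that
\[
F-v+\lambda_ng_n+\dots+\lambda_ig_i\ge0\quad\text{on }S_{i-1}.
\]
By~\eqref{eq:linear}, the case $i=1$ says that $D(\vec\lambda)\ge v$.
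\end{proof}

The main result is now proved. Taking $|C|=2$ and $\mathcal D_C=\mathcal P^C$ gives the LP for all pairwise energies with non-positive pairwise terms~\cite[Cor.~1]{OV}. The rest of this section derives the companion results.

\paragraph{Permuted $\mathcal P^n$-Potts.}
The relaxation of Komodakis and Paragios~\cite{KP} has a variable $y_{C,\vec q}\ge0$ for every $\vec q\in\mathcal P^C$ and adds to~\eqref{eq:lp0}--\eqref{eq:lp3} the constraints
\begin{equation}\label{eq:marg}
\sum_{\vec q\in\mathcal P^C:\,q_\ell=p}y_{C,\vec q}=y_{\ell p},\quad\forall C\in\mathcal C,\ \ell\in C,\ p\in\mathcal P.
\end{equation}

\begin{definition}[\cite{OV}]
A potential is permuted $\mathcal P^n$-Potts if no two of its patterns agree at any node.
\end{definition}

\begin{theorem}[{\cite[Th.~6]{OV}}]\label{th:potts}
If the potential of every $C\in\mathcal C$ is permuted $\mathcal P^n$-Potts, then $\max_{\vec\lambda}D(\vec\lambda)$ is also the value of the LP strengthened by~\eqref{eq:marg}.
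\end{theorem}
\begin{proof}
The strengthened LP has value at least $v$. For the converse we complete an optimal point of~\eqref{eq:lp0}--\eqref{eq:lp3} as in the usual construction of a maximal coupling. Fix $C$ and put
\[
r_{\ell p}=y_{\ell p}-\sum_{\vec d\in\mathcal D_C:\,d_\ell=p}y_{C,\vec d},\qquad
\rho=1-\sum_{\vec d\in\mathcal D_C}y_{C,\vec d}.
\]
The first sum has at most one term, so $r_{\ell p}\ge0$ by~\eqref{eq:lp2}. By~\eqref{eq:lp3}, $\sum_pr_{\ell p}=\rho$ for all $\ell\in C$. Set $y_{C,\vec q}=0$ for $\vec q\notin\mathcal D_C$ and then, if $\rho>0$, add $\rho\prod_{\ell\in C}(r_{\ell q_\ell}/\rho)$ to every $y_{C,\vec q}$. The added mass has marginals $r_{\ell p}$, so~\eqref{eq:marg} holds, and with it~\eqref{eq:lp1} and~\eqref{eq:lp2}. As $\hat\theta_{C,\vec d}\le0$, the objective has not increased. Doing this for each $C$ shows that the value is $v$, and theorem~\ref{th:main} applies.
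\end{proof}

Associative pairwise potentials are permuted $\mathcal P^n$-Potts, and for them the strengthened LP is the standard relaxation. This proves theorem~\ref{th:pair}.

\subsection{Global linear constraints}
Consider finitely many further constraints $e_m(\vec y)=0$ and $f_k(\vec y)\le0$, affine in the indicators $y_{ip}$. Adding $\sum_m\xi_me_m+\sum_k\pi_kf_k$ to~\eqref{eq:lagr} defines a dual function $D(\vec\lambda,\vec\xi,\vec\pi)$.

\begin{theorem}[{cf.~\cite[Th.~7]{OV}}]\label{th:global}
If LP~\eqref{eq:lp0}--\eqref{eq:lp3} with these constraints added is feasible, then its value is the maximum of $D(\vec\lambda,\vec\xi,\vec\pi)$ subject to $\vec\pi\ge0$.
\end{theorem}
\begin{proof}
Identity~\eqref{eq:linear} holds with the new terms included. They are non-positive at feasible points, so lemma~\ref{lem:square} again bounds $D$ by the value of the LP. For the opposite inequality, extend the sequence $S_i$ by one step per new constraint. An equality is treated like $g_i=0$. For an inequality $g\le0$, pass from $S$ to $S[g]\cup\{\vec b\in S:g(\vec b)<0\}$. If $h\ge0$ on this set, then all upper bounds in~\eqref{eq:bounds} are nonnegative, so the multiplier can be chosen nonnegative. By convexity the last set again consists of feasible points, and the multipliers are chosen in reverse order as before.
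\end{proof}

\section{Conclusion}\label{sec:conclusion}
The equality between the SMR bound and its LP rests on two observations. Squaring shows that fractional points cannot lower the linearized Lagrangian. Intersecting segments with the consistency constraints, one node at a time, leads from binary points to feasible ones, and retracing these steps yields optimal multipliers. The sets $S_i$ can be very large, so the construction is a proof of existence and does not replace the optimization methods of~\cite{OV}.

\end{document}
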